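\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist{font=\normalfont,topsep=1ex,parsep=0ex}
\setlist[enumerate]{label=(\alph*)}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{algorithm}[proposition]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
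\newcommand{\weakly}{\rightharpoonup}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Convex Optimization with One Constraint per Subproblem via Augmented Lagrangian Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\textbf{Abstract.}
Kanzow, Kr\"amer, Mehlitz, Wachsmuth, and Werner proved that the weak accumulation points of a safeguarded augmented Lagrangian method are global minimizers of a feasible nonsmooth problem if the subproblems are solved globally with vanishing errors. Each of their subproblems contains all constraints. We extend this theorem to subproblems which contain only some of the inequality constraints, together with one affine function and a proximal term in a compact metric. For feasible convex problems with lower semicontinuous data and a coercive objective function in a separable reflexive Banach space, one inequality constraint per subproblem suffices: the objective values converge to the optimal value, and all weak accumulation points are global minimizers. Neither differentiability, strict convexity, nor a constraint qualification is needed. Finitely many constraints may be visited in any order in which each of them recurs infinitely often, provided step sizes and tolerances are adapted to the order. Among vanishing, nonsummable step sizes, we characterize the admissible ones. Infinitely many constraints may be sampled at random if they are jointly lower semicontinuous in the variable and the index. The original theorem, including its nonconvex case, is a special case of our main result.
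\par}

\section{Introduction}

Multiscale methods in statistical imaging lead to optimization problems with very many constraints. In the Poisson denoising model from \cite{FMM}, a measure of roughness is minimized subject to one Kullback--Leibler constraint for each box in a large family. Kanzow, Kr\"amer, Mehlitz, Wachsmuth, and Werner \cite{KKMWW} solved instances with $3541216$ such constraints by a safeguarded augmented Lagrangian method, for which they also proved a convergence theorem under very weak assumptions. That theorem requires all constraints to be present in every subproblem, whereas their code can only afford a random selection in each gradient step. In this paper, we ask how many constraints a subproblem has to contain for the conclusion of the theorem to remain true.

\subsection{Problem statement}

We consider the problem
\begin{equation}\label{P}\tag{P}
\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g_i(x)\le0\quad\forall i\in I,\qquad h(x)=0,\qquad x\in C.
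\end{equation}
Here, $X$ is a reflexive Banach space, $Y$ is a Hilbert space, $f,g_i\colon X\to\R\cup\{\infty\}$, and $h\colon X\to Y$. The index set $I$ is a nonempty separable metric space, e.g., a finite set. Throughout, $C\subset X$ is weakly sequentially closed, $f$ and $\|h(\cdot)\|_Y$ are weakly sequentially lower semicontinuous, and
\begin{equation}\label{eq:lsc}
i_n\to i,\quad x^n\weakly x\quad\Longrightarrow\quad g_i(x)\le\liminf_{n\to\infty}g_{i_n}(x^n).
\end{equation}
For finite $I$, this just says that each $g_i$ is weakly sequentially lower semicontinuous. We denote the feasible set by $\F$, put $f^*:=\inf_{\F}f$, and always assume $\dom f\cap\F\ne\emptyset$. We call \eqref{P} \emph{convex} if $f$, all $g_i$, and $C$ are convex and $h$ is affine.

Let $I$ be finite and $h$ be weakly-strongly sequentially continuous. The main result \cite[Theorem~2.8]{KKMWW} reads as follows. If the $k$-th subproblem of the safeguarded augmented Lagrangian method is solved globally up to an error $\varepsilon_k\to0$, then the limit $\bar x$ of any weakly convergent subsequence of the iterates is a global minimizer of \eqref{P}, and the objective values converge to $f(\bar x)$ along this subsequence. For convex problems with a continuous and uniformly convex objective function, the whole sequence converges strongly \cite[Corollary~2.9]{KKMWW}.

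One cannot simply leave out constraints in this method. If $\frac12\|x\|_2^2$ is minimized over $\R^m$ subject to $1-x_i\le0$, $i=1,\dots,m$, and even one constraint is missing from each subproblem, then every exact iterate has a vanishing component. Hence, all accumulation points are infeasible, however the missing constraints are selected. Some memory of the omitted constraints is needed.

\subsection{Augmented Lagrangian methods}

Theorems of the above type can be found in \cite{BFM,BM} for nonlinear programs and in \cite{KSW} for problems in Banach spaces. More recently, Dolgopolik \cite{Dol} placed them in an abstract primal-dual framework. De Marchi, Hoheisel, and Mehlitz \cite{DHM} introduced safeguards which grow with the penalty parameter, and Birgin, De Marchi, and Mehlitz \cite[Theorem~3.5]{BDM} proved global optimality of accumulation points for nonconvex programs with such elastic safeguards. The methods in these papers use all constraints in each subproblem.

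Methods which sample the constraints have been analyzed under stronger assumptions. The stochastic augmented Lagrangian schemes in \cite{Xu,SN,LCXX} take gradient steps and rely on the existence of Karush--Kuhn--Tucker points. The random projection methods in \cite{Ned,WB} rely on an error bound for the feasible set. Closest to our work are the outer approximation methods of Haugazeau \cite{Hau} and Combettes \cite{Com}; see \cite{Mad} for a recent stochastic version. They aggregate past constraints in a half-space and need no multipliers, but they depend on a uniform convexity property of the objective function and enforce their cuts exactly.

\subsection{Our contributions}

In iteration $k$, we form the augmented Lagrangian $L_k$ for a finite working set $W_k\subset I$ only, and we approximately minimize
\[
\max\{L_k(x),\ell_k(T(x))\}+\tfrac12|T(x)-y^k|^2
\]
over $C$. Here, $T$ maps $X$ into a Hilbert space, $\ell_k$ is affine, and $y^k$ is an average of past values of $T$, formed with step sizes $\theta_k$. The updates of $\ell_k$ and $y^k$ use no derivatives. Our main result, Theorem~\ref{thm:main}, has the following consequences.
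\begin{enumerate}
\item For $T=0$ and $W_k=I$, it contains \cite[Theorem~2.8]{KKMWW} in full; see Remark~\ref{rem:source}.
\item Let \eqref{P} be convex, $X$ be separable, and $f$ be coercive on $C$. With $T$ compact, linear, and injective, the working sets can be singletons. For finite $I$, it suffices that every index is used infinitely often, and suitable step sizes and tolerances can be chosen during the run. For general $I$, independent random sampling from a distribution with full support works almost surely. In both cases, $f(x^k)\to f^*$, and all weak accumulation points of the iterates themselves, not of their averages, are global minimizers; see Corollary~\ref{cor:order}.
\item For finite $I$, our condition which links the working sets to the step sizes is necessary as well; see Proposition~\ref{prop:necessary}. The compactness of $T$ cannot be dropped from the theorem: with the usual proximal term of a Hilbert space, the conclusion can fail for a convex problem with countably many constraints; see Example~\ref{ex:compact}.
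\end{enumerate}
To our knowledge, (b) is the first result of this kind for an augmented Lagrangian method which requires neither multipliers nor strict convexity. If $T\ne0$, the theorem needs a bounded sequence of iterates and a convexity property relative to $T$. General nonconvex problems with finite $I$, bounded $C$, and separable $X$ can be treated with one constraint per subproblem after a relaxation to probability measures; see Corollary~\ref{cor:mixed}.

Several ingredients are borrowed. The function $\ell_k$ is a damped version of the aggregate cut from bundle methods \cite{Kiw,DR}, and $y^k$ is updated by Mann averaging. The idea of looking at the first use of a violated constraint stems from the theory of unrestricted products of projections \cite{DKR}. The final step of the main proof resembles an argument from hierarchical minimization \cite{Cab}.

Section~\ref{sec:ALM} contains the method and its analysis. We return to Poisson denoising in Section~\ref{sec:Poisson} and close with some remarks in Section~\ref{sec:conclusions}.

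\subsection{Notation}

We use $\to$ and $\weakly$ for strong and weak convergence, and a subscript $K$ indicates convergence along an infinite set $K\subset\N$. The norm and the inner product of the auxiliary Hilbert space $H$ are $|\cdot|$ and $(\cdot,\cdot)$. We call $f$ \emph{coercive on $C$} if all sets $\{x\in C\,|\,f(x)\le a\}$, $a\in\R$, are bounded. The symbol $o(1)$ stands for a null sequence.

\section{An augmented Lagrangian method with working sets}\label{sec:ALM}

\subsection{Statement of the algorithm}

For a finite set $W_k\subset I$, multiplier estimates $v^k\in\R_+^{W_k}$ and $w^k\in Y$, and a penalty parameter $\rho_k>0$, let
\begin{align*}
L_k(x):=f(x)&+\frac1{2\rho_k}\sum_{i\in W_k}\Bigl({\max}^2\bigl(0,v_i^k+\rho_kg_i(x)\bigr)-(v^k_i)^2\Bigr)\\
&+(w^k,h(x))_Y+\frac{\rho_k}2\|h(x)\|_Y^2 .
\end{align*}
Furthermore, let $V_k(x)$ be the largest of the numbers $\|h(x)\|_Y$ and $|\max(g_i(x),-v_i^k/\rho_k)|$, $i\in W_k$. Note that $g_i(x)\le V_k(x)$ for $i\in W_k$.

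\begin{algorithm}[Augmented Lagrangian method with working sets]\label{alg}
Choose a Hilbert space $H$, a mapping $T\colon X\to H$, a point $y^0\in H$, a continuous affine function $\ell_0\colon H\to\R$, and parameters $\rho_0>0$, $\tau\in(0,1)$, $\gamma>1$. For $k=0,1,\dots$, perform the following steps.
\begin{enumerate}[label=\arabic*.]
\item Choose a finite set $W_k\subset I$, $v^k\in\R_+^{W_k}$, $w^k\in Y$, and $\theta_k\in(0,1]$.
\item With $M_k(x):=\max\{L_k(x),\ell_k(T(x))\}$, find an approximate solution $x^{k+1}\in C$ of
\begin{equation}\label{eq:sub}
\min_{x\in C}\ M_k(x)+\tfrac12|T(x)-y^k|^2.
\end{equation}
\item Put $z^k:=T(x^{k+1})$, $y^{k+1}:=y^k+\theta_k(z^k-y^k)$, and, for $z\in H$,
\begin{equation}\label{eq:cut}
\ell_{k+1}(z):=M_k(x^{k+1})+(y^k-z^k,z-z^k)-\theta_k(1+|z^k|).
\end{equation}
\item Put $\lambda_i^{k+1}:=\max(0,v_i^k+\rho_kg_i(x^{k+1}))$ for $i\in W_k$ and $\mu^{k+1}:=w^k+\rho_kh(x^{k+1})$.
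\item If $k=0$ or $V_k(x^{k+1})\le\tau V_{k-1}(x^k)$, put $\rho_{k+1}:=\rho_k$. Otherwise, put $\rho_{k+1}:=\gamma\rho_k$.
\end{enumerate}
\end{algorithm}

Iteration $k$ never evaluates a constraint outside $W_k$. What it knows about the other constraints is stored in two vectors of $H$ and one number. The multipliers from Step~4 are the natural candidates for later choices of $v^k$ and $w^k$, but the analysis only uses the bounds stated below. The last term in \eqref{eq:cut} makes the method forget old errors. We denote the computed value of \eqref{eq:sub} by
\[
\Phi_k:=M_k(x^{k+1})+\tfrac12|z^k-y^k|^2 .
\]

\begin{assumption}\label{ass:par}\leavevmode
\begin{enumerate}
\item There are $\varepsilon_k\ge0$ with $\Phi_k\le M_k(x)+\frac12|T(x)-y^k|^2+\varepsilon_k$ for all $x\in C$ and all $k$.
\item The numbers $\sigma_k:=\|v^k\|_1+\|w^k\|_Y$ are bounded if $\{\rho_k\}$ is bounded, and $\sigma_k^2/\rho_k\to0$ otherwise.
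\item We have $\theta_k\to0$, $\sum_k\theta_k=\infty$, and $\varepsilon_k/\theta_k^2\to0$.
\end{enumerate}
\end{assumption}

The objective function in \eqref{eq:sub} is bounded below because $\ell_k$ is continuous and affine, and it is finite on $\dom f\cap\F$. Thus, (a) can be met for any $\varepsilon_k>0$, and it implies that $\Phi_k$, $f(x^{k+1})$, and $V_k(x^{k+1})$ are finite. Condition (b) covers the bounded safeguards from \cite{KKMWW} and the elastic ones from \cite{BDM}.

\begin{assumption}\label{ass:T}\leavevmode
\begin{enumerate}
\item If $x^n\weakly x$ in $X$, then $T(x^n)\to T(x)$ in $H$.
\item There is a possibly empty set $I_0\subset\bigcap_kW_k$ such that $g_i(x)=g_i(x')$ holds for all $i\in I\setminus I_0$ and all $x,x'\in C$ with $T(x)=T(x')$.
\item For all $k$, all $x,x'\in C\cap\dom L_k$, and all $t\in(0,1)$, there is $x_t\in C$ with
\[
T(x_t)=(1-t)T(x)+tT(x'),\qquad L_k(x_t)\le(1-t)L_k(x)+tL_k(x').
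\]
\end{enumerate}
\end{assumption}

By (a) and reflexivity, $T$ is bounded on bounded sets. Condition (b) says that $T$ retains all information needed by the constraints which may be omitted.

\begin{example}\label{ex:T}
Assumption~\ref{ass:T} holds in each of the following situations.
\begin{enumerate}
\item The set $I$ is finite, $W_k=I_0=I$, and $T=0$. No convexity is needed, since we can take for $x_t$ that one of $x$ and $x'$ at which $L_k$ is smaller.
\item Problem \eqref{P} is convex, $T$ is compact, linear, and injective, and $I_0=\emptyset$. Here, $L_k$ is convex, and $x_t:=(1-t)x+tx'$. Such an operator exists whenever $X$ is separable: take $H:=\ell^2$ and $T(x):=(2^{-n}\langle\xi_n,x\rangle)_n$ for a dense sequence $\{\xi_n\}$ in the unit ball of $X^*$. If $X$ is a Euclidean space, the identity will do.
\item The mapping $T$ satisfies Assumption~\ref{ass:T}(a), $T(C)$ is convex, $f$ and all $g_i$ are convex functions of $T(x)$, and $h$ is an affine function of $T(x)$. This includes nonconvex problems, e.g., with $T(x):=(x_1^2,\dots,x_n^2)$ and a box $C\subset\R^n$.
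\end{enumerate}
\end{example}

Finally, every constraint has to be used often enough. The relevant clock is the sum of the step sizes, not the iteration counter. We will impose one of the following conditions.
\begin{enumerate}[label=(W\arabic*),leftmargin=4em]
\item\label{W1} The set $I$ is finite, and, for all large $k$, there are indices $j(k)\le k$ such that $W_{j(k)}\cup\dots\cup W_k=I$ and $\sum_{l=j(k)}^k\theta_l\to0$.
\item\label{W2} For every finite family of nonempty open subsets of $I$, there are an integer $b\ge0$ and, for all large $k$, indices $j(k)\le k-b$ such that $W_{j(k)}\cup\dots\cup W_{j(k)+b}$ meets every member of the family and $\sum_{l=j(k)}^k\theta_l\to0$.
\end{enumerate}

\subsection{Auxiliary estimates}

Assumptions~\ref{ass:par} and~\ref{ass:T} are in force throughout this subsection and the next one. The first lemma collects all we need to know about multipliers and penalty parameters. It adapts arguments from \cite[Section~2.3]{KKMWW}.

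\begin{lemma}\label{lem:AL}\leavevmode
\begin{enumerate}
\item If $h(x)=0$ and $g_i(x)\le0$ for all $i\in W_k$, then $L_k(x)\le f(x)$.
\item There is $\kappa\ge0$ such that $L_k\ge f-\kappa$ for all $k$.
\item Let $\Delta_k:=L_k(x^{k+1})-f(x^{k+1})$ be bounded above on an infinite set $K\subset\N$. Then $V_k(x^{k+1})\to_K0$ and $\liminf_{k\to_K\infty}\Delta_k\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f(x)$ and $V_k(x)$ be finite, since otherwise $L_k(x)=\infty$ and (a) and (b) are trivial. With $u_i:=\max(g_i(x),-v_i^k/\rho_k)$, we have
\[
L_k(x)-f(x)=\sum_{i\in W_k}u_i\Bigl(v_i^k+\frac{\rho_k}2u_i\Bigr)+(w^k,h(x))_Y+\frac{\rho_k}2\|h(x)\|_Y^2 .
\]
In (a), each $u_i$ lies in $[-v_i^k/\rho_k,0]$, so the right-hand side is nonpositive. In general, it follows that
\begin{equation}\label{eq:lower}
L_k(x)-f(x)\ge-\sigma_kV_k(x)+\frac{\rho_k}2V_k(x)^2\ge\frac{\rho_k}4V_k(x)^2-\frac{\sigma_k^2}{\rho_k},
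\end{equation}
which gives (b) with $\kappa:=\sup_k\sigma_k^2/\rho_k$. If $\{\rho_k\}$ is bounded, the test in Step~5 is passed for all large $k$. Hence, $V_k(x^{k+1})\to0$, and (c) follows from the first estimate in \eqref{eq:lower} and the boundedness of $\{\sigma_k\}$. Otherwise, $\rho_k\to\infty$, and (c) follows from the second estimate.
\end{proof}

The next lemma replaces the optimality condition of the subproblem. We put
\[
\delta_k(x):=\varepsilon_k+\sqrt{2\varepsilon_k}\,|T(x)-z^k|,\qquad E_k(x):=\Phi_k+\tfrac12|T(x)-z^k|^2 .
\]
Expanding the squares shows that
\begin{equation}\label{eq:identity}
\ell_{k+1}(T(x))+\tfrac12|T(x)-y^k|^2=E_k(x)-\theta_k(1+|z^k|).
\end{equation}

\begin{lemma}\label{lem:three}
For all $k$ and all $x\in C$, we have
\begin{align}
\ell_{k+1}(T(x))&\le M_k(x)+\delta_k(x)-\theta_k(1+|z^k|),\label{eq:minorant}\\
E_k(x)&\le M_k(x)+\tfrac12|T(x)-y^k|^2+\delta_k(x).\label{eq:three}
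\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:identity}, the two estimates are equivalent. Let $M_k(x)<\infty$, $d:=|T(x)-z^k|$, and $t\in(0,1)$. Choose $x_t$ for the pair $(x^{k+1},x)$ according to Assumption~\ref{ass:T}(c). As $\ell_k$ is affine, $M_k(x_t)\le(1-t)M_k(x^{k+1})+tM_k(x)$. Inserting $x_t$ into Assumption~\ref{ass:par}(a) and dividing by $t$ yields
\[
M_k(x^{k+1})+(y^k-z^k,T(x)-z^k)\le M_k(x)+\frac{\varepsilon_k}t+\frac t2d^2 .
\]
To obtain \eqref{eq:minorant}, let $t\downarrow0$ if $\varepsilon_k=0$, take $t:=\sqrt{2\varepsilon_k}/d$ if $0<\sqrt{2\varepsilon_k}<d$, and let $t\uparrow1$ in the remaining case.
\end{proof}

Although $\ell_0$ is arbitrary and the subproblems are solved inexactly, the cuts become valid after finitely many steps.

\begin{lemma}\label{lem:valid}
Let $G\subset\F$ be nonempty and bounded, and let $f\le a$ on $G$ for some $a\in\R$. Then $M_k\le a$ on $G$ for all large $k$.
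\end{lemma}
\begin{proof}
The numbers $r_k:=\max\{0,\sup_{x\in G}\ell_k(T(x))-a\}$ are finite because $T(G)$ is bounded. By Lemma~\ref{lem:AL}(a), $M_k\le a+r_k$ on $G$. Due to $\sqrt{\varepsilon_k}/\theta_k\to0$, we have $\delta_k(x)\le\frac12\theta_k(1+|z^k|)$ for all large $k$, uniformly in $x\in G$. Thus, \eqref{eq:minorant} gives $r_{k+1}\le\max\{0,r_k-\theta_k/2\}$ for these $k$. Since $\sum_k\theta_k=\infty$, we find $r_k=0$ for all large $k$.
\end{proof}

\begin{lemma}\label{lem:bounded}
If $f$ is coercive on $C$, then $\{x^k\}$ is bounded.
\end{lemma}
\begin{proof}
Fix $\hat x\in\dom f\cap\F$, and put $a:=f(\hat x)$, $\hat z:=T(\hat x)$, and $d_k:=|z^k-\hat z|$. Choose $R>0$ such that $|T(x)-\hat z|<R$ for all $x\in C$ with $f(x)\le a+\kappa+1$. We only consider indices $k$ so large that $M_k(\hat x)\le a$, $\varepsilon_k\le\frac12$, and $\sqrt{2\varepsilon_k}\le1/(2R)$; see Lemma~\ref{lem:valid}.

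Suppose that $d_k>R$, and choose $x_t$ for the pair $(\hat x,x^{k+1})$ and $t:=R/d_k$. Then $|T(x_t)-\hat z|=R$, so that Lemma~\ref{lem:AL}(b) yields
\[
a+1<L_k(x_t)\le(1-t)a+tL_k(x^{k+1}).
\]
Therefore, $\Phi_k\ge L_k(x^{k+1})\ge a+d_k/R\ge a+\delta_k(\hat x)$, and \eqref{eq:three} shows $d_k\le|y^k-\hat z|$.

Hence, $d_k\le\max\{R,|y^k-\hat z|\}$ in any case. As $y^{k+1}$ is a convex combination of $y^k$ and $z^k$, the sequence $\{y^k\}$ is bounded. The claim now follows from $f(x^{k+1})-\kappa\le\Phi_k\le a+\frac12|\hat z-y^k|^2+\varepsilon_k$.
\end{proof}

\subsection{Convergence to global minimizers}

We first study bounded runs. If $\{x^k\}$ is bounded, we fix any $N>0$ so large that
\[
Q:=\{x\in C\,|\,\|x\|_X\le N\}
\]
contains all iterates and a point of $\dom f\cap\F$. The sets $Q$ and $\F\cap Q$ are weakly sequentially compact, and $f$ is bounded below on $Q$. Moreover, there is $R>0$ with $|T(x)|\le R$ for $x\in Q$ and $|y^k|\le R$ for all $k$. In particular, $|y^{k+1}-y^k|\le2R\theta_k$. With $c:=1+R+4R^2$, this gives
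\begin{equation}\label{eq:shift}
\Bigl|\tfrac12|T(x)-y^{k+1}|^2-\tfrac12|T(x)-y^k|^2\Bigr|+\theta_k(1+|z^k|)\le c\theta_k\qquad\forall x\in Q.
\end{equation}

\begin{lemma}\label{lem:run}
Let $\{x^k\}$ be bounded.
\begin{enumerate}
\item The sequence $\{\Phi_k\}$ is bounded, $V_k(x^{k+1})\to0$, and
\begin{equation}\label{eq:fPhi}
f(x^{k+1})+\tfrac12|z^k-y^k|^2\le\Phi_k+o(1).
\end{equation}
\item Let $j_n\to\infty$ and $x^{j_n+1}\weakly p$. Then $p\in Q$, $h(p)=0$, $g_i(p)\le0$ for $i\in I_0$, and
\begin{equation}\label{eq:pPhi}
f(p)+\tfrac12|T(p)-y^{j_n}|^2\le\Phi_{j_n}+o(1).
\end{equation}
Moreover, $g_i(p)\le0$ holds for every $i\in I$ for which there are $l_n\to\infty$ and $i_n\in W_{l_n}$ with $i_n\to i$ and $z^{l_n}\to T(p)$.
\item For all large $k$ and all $x\in Q$, we have $\delta_k(x)\le c\theta_k$ as well as
\begin{align}
\Phi_{k+1}&\ge\Phi_k+\tfrac12|z^{k+1}-z^k|^2-c\theta_k,\label{eq:ascent}\\
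E_{k+1}(x)&\le\max\bigl\{L_{k+1}(x)+\tfrac12|T(x)-y^{k+1}|^2,\ E_k(x)+c\theta_k\bigr\}+c\theta_{k+1}.\label{eq:fejer}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $\hat x\in\dom f\cap\F\cap Q$. By Lemmas~\ref{lem:AL}(b) and~\ref{lem:valid}, we have $\inf_Qf-\kappa\le\Phi_k\le f(\hat x)+2R^2+\varepsilon_k$ for large $k$. Hence, $\Delta_k\le\Phi_k-\inf_Qf$ is bounded above, and Lemma~\ref{lem:AL}(c) gives the remaining claims.

(b) The first assertions follow from (a), lower semicontinuity, and $z^{j_n}\to T(p)$. For the last one, we may assume $i\notin I_0$. Let $p'$ be a weak accumulation point of $\{x^{l_n+1}\}$. Then $T(p')=T(p)$, and \eqref{eq:lsc} together with $g_{i_n}(x^{l_n+1})\le V_{l_n}(x^{l_n+1})\to0$ yields $g_i(p')\le0$. By Assumption~\ref{ass:T}(b), $g_i(p)=g_i(p')$.

(c) The bound on $\delta_k$ is due to $\sqrt{\varepsilon_k}/\theta_k\to0$. By \eqref{eq:identity} and \eqref{eq:shift},
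\[
\Bigl|\ell_{k+1}(T(x))+\tfrac12|T(x)-y^{k+1}|^2-E_k(x)\Bigr|\le c\theta_k\qquad\forall x\in Q.
\]
For $x:=x^{k+2}$, this gives \eqref{eq:ascent} because $M_{k+1}\ge\ell_{k+1}\circ T$. Inserting it into \eqref{eq:three} for the index $k+1$ gives \eqref{eq:fejer}.
\end{proof}

The central step of the analysis compares $\Phi_k$ with the value
\[
e(y):=\min_{x\in\F\cap Q}\ f(x)+\tfrac12|T(x)-y|^2
\]
of a proximal subproblem in which \emph{all} constraints are enforced.

\begin{proposition}\label{prop:track}
Let $\{x^k\}$ be bounded, and let \ref{W1} or \ref{W2} hold. Then $\Phi_k\ge e(y^k)-o(1)$.
\end{proposition}
\begin{proof}
The sequence $D_k:=e(y^k)-\Phi_k$ is bounded, and we have to show that $D:=\limsup_{k\to\infty}D_k\le0$. By \eqref{eq:shift} and \eqref{eq:ascent}, for large $k$,
\begin{equation}\label{eq:gap}
D_{k+1}\le D_k-\tfrac12|z^{k+1}-z^k|^2+2c\theta_k .
\end{equation}
Choose $k_n\to\infty$ with $D_{k_n}\to D$. Consider any indices $j_n\le k_n$ for which $s_n:=\sum_{l=j_n}^{k_n}\theta_l\to0$. As all step sizes are positive, $j_n\to\infty$. Summing \eqref{eq:gap} yields
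\[
D_{k_n}+\frac12\sum_{l=j_n}^{k_n-1}|z^{l+1}-z^l|^2\le D_{j_n}+2cs_n .
\]
Since $\limsup_nD_{j_n}\le D$, we conclude that
\begin{equation}\label{eq:short}
D_{j_n}\to D\qquad\text{and}\qquad\sum_{l=j_n}^{k_n-1}|z^{l+1}-z^l|^2\to0 .
\end{equation}
In each of the two cases below, we find a sequence of indices $j$ tending to infinity along which $D_j\to D$ and $x^{j+1}\weakly p$ for a \emph{feasible} point $p$. Then \eqref{eq:pPhi} shows $e(y^j)\le\Phi_j+o(1)$ along this sequence, and $D\le0$ follows. By Lemma~\ref{lem:run}(b), only the inequality constraints have to be checked at $p$.

\emph{Case 1}: Let \ref{W1} hold, and put $j_n:=j(k_n)$, so that \eqref{eq:short} is valid. After passing to a subsequence, $x^{j_n+1}\weakly p$. Suppose that $J:=\{i\in I\,|\,g_i(p)>0\}$ is nonempty. Let $l_n$ be the first index in $\{j_n,\dots,k_n\}$ with $W_{l_n}\cap J\ne\emptyset$. Passing to a further subsequence, one index $i\in J$ belongs to all sets $W_{l_n}$. We will show that $z^{l_n}\to T(p)$. Then Lemma~\ref{lem:run}(b) yields $g_i(p)\le0$, which is a contradiction.

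As $z^{j_n}\to T(p)$, it suffices to consider those $n$ for which $l_n>j_n$. For $j_n<l<l_n$, the point $p$ satisfies all constraints which appear in $L_l$, and so $L_l(p)\le f(p)$. Thus, by \eqref{eq:shift} and \eqref{eq:pPhi}, there is a null sequence $\{\xi_n\}$ such that
\[
E_{j_n}(p)\le\Phi_{j_n}+\xi_n,\qquad L_l(p)+\tfrac12|T(p)-y^l|^2\le\Phi_{j_n}+\xi_n\quad(j_n<l<l_n).
\]
Induction based on \eqref{eq:fejer} now gives $E_{l_n-1}(p)\le\Phi_{j_n}+\xi_n+2cs_n$. On the other hand, \eqref{eq:ascent} gives $\Phi_{l_n-1}\ge\Phi_{j_n}-cs_n$. Subtracting, we obtain
\[
\tfrac12|T(p)-z^{l_n-1}|^2\le\xi_n+3cs_n\to0 .
\]
Finally, $|z^{l_n}-z^{l_n-1}|\to0$ by \eqref{eq:short}, so that $z^{l_n}\to T(p)$.

\emph{Case 2}: Let \ref{W2} hold, and let $U_1,U_2,\dots$ be nonempty open sets which form a base of $I$. For fixed $\nu\in\N$, apply \ref{W2} to $U_1,\dots,U_\nu$, call the block length $b_\nu$, and use \eqref{eq:short} for the resulting indices $j(k_n)$. Taking $n$ large enough, we find an index $m_\nu\ge\nu$ such that $B_\nu:=W_{m_\nu}\cup\dots\cup W_{m_\nu+b_\nu}$ meets each of $U_1,\dots,U_\nu$ and
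\[
|D_{m_\nu}-D|\le1/\nu,\qquad|z^l-z^{m_\nu}|\le1/\nu\quad(m_\nu\le l\le m_\nu+b_\nu).
\]
After passing to a subsequence, $x^{m_\nu+1}\weakly p$. Given $i\in I$, let $i_\nu$ be an element of $B_\nu$ nearest to $i$, say $i_\nu\in W_{l_\nu}$ with $m_\nu\le l_\nu\le m_\nu+b_\nu$. Then $i_\nu\to i$ and $z^{l_\nu}\to T(p)$, so Lemma~\ref{lem:run}(b) gives $g_i(p)\le0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\dom f\cap\F\ne\emptyset$, and let Algorithm~\ref{alg} generate a sequence $\{x^k\}$ such that Assumptions~\ref{ass:par} and~\ref{ass:T} as well as \ref{W1} or \ref{W2} hold.
\begin{enumerate}
\item If $\{x^k\}$ is bounded, in particular if $f$ is coercive on $C$, then $f(x^k)\to f^*$, and every weak accumulation point of $\{x^k\}$ is a global minimizer of \eqref{P}.
\item If $T=0$, no boundedness is needed for the following assertion: whenever $x^{k+1}\weakly_K\bar x$, the point $\bar x$ is a global minimizer of \eqref{P}, and $f(x^{k+1})\to_Kf(\bar x)$.
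\end{enumerate}
\end{theorem}
\begin{proof}
(a) Coercivity implies boundedness by Lemma~\ref{lem:bounded}. Let $f_N$ be the minimum of $f$ over $\F\cap Q$, and let $S_N$ be the set of minimizers. This set is nonempty and weakly sequentially compact, so $A:=T(S_N)$ is compact. Put $a_k:=\dist^2(y^k,A)$, and let $\hat z^k\in A$ be a point nearest to $y^k$. By Lemma~\ref{lem:valid}, $M_k\le f_N$ on $S_N$ for all large $k$. For these $k$, we apply \eqref{eq:three} to a point of $S_N$ with image $\hat z^k$ and obtain
\begin{equation}\label{eq:main1}
2(\Phi_k-f_N)+|z^k-\hat z^k|^2\le a_k+o(1).
\end{equation}
By Proposition~\ref{prop:track}, there is a null sequence $\{\beta_k\}$ with
\begin{equation}\label{eq:main2}
|z^k-\hat z^k|^2\le a_k-2\bigl(e(y^k)-f_N\bigr)+\beta_k .
\end{equation}
Convexity of the squared norm then yields
\begin{equation}\label{eq:main3}
a_{k+1}\le(1-\theta_k)a_k+\theta_k|z^k-\hat z^k|^2\le a_k-\theta_k\Bigl(2\bigl(e(y^k)-f_N\bigr)-\beta_k\Bigr).
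\end{equation}

Clearly, $e\ge f_N$. Fix $\alpha>0$. We claim that there is $\omega>0$ such that $e(y)\ge f_N+\omega$ whenever $\dist^2(y,A)\ge\alpha$. Otherwise, there are points $\tilde y^n$ with $\dist^2(\tilde y^n,A)\ge\alpha$ and points $u^n\in\F\cap Q$ with $f(u^n)\to f_N$ and $T(u^n)-\tilde y^n\to0$. A subsequence of $\{u^n\}$ converges weakly to some $u\in S_N$. Along it, $\tilde y^n\to T(u)\in A$, which is impossible.

For large $k$, we have $|\beta_k|\le\min\{\alpha,\omega\}$. Thus, \eqref{eq:main3} shows $a_{k+1}\le a_k-\omega\theta_k$ if $a_k\ge\alpha$, and $a_{k+1}\le2\alpha$ if $a_k<\alpha$. Since $\sum_k\theta_k=\infty$, the sequence $\{a_k\}$ eventually drops below $\alpha$ and never exceeds $2\alpha$ afterwards. As $\alpha$ was arbitrary, $a_k\to0$.

Now, \eqref{eq:main2} gives $\dist(z^k,A)\to0$, while \eqref{eq:main1} and \eqref{eq:fPhi} give $\limsup_kf(x^k)\le f_N$. Let $\bar x$ be a weak accumulation point of $\{x^k\}$. Then $T(\bar x)\in A$ is the image of a feasible point, so $g_i(\bar x)\le0$ for $i\notin I_0$ by Assumption~\ref{ass:T}(b). The other constraints hold by Lemma~\ref{lem:run}(b). Hence, $\bar x\in\F\cap Q$, and lower semicontinuity shows $f(\bar x)=f_N$. Every subsequence of $\{x^k\}$ has such an accumulation point, so $f(x^k)\to f_N$. This holds for all sufficiently large $N$, and $f_N\to f^*$ as $N\to\infty$. Therefore, $f_N=f^*$.

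(b) Fix $x\in\dom f\cap\F$. The quadratic term in \eqref{eq:sub} is constant, so Lemma~\ref{lem:valid} yields $L_k(x^{k+1})\le M_k(x)+\varepsilon_k\le f(x)+\varepsilon_k$ for large $k$. By lower semicontinuity, $\{f(x^{k+1})\}_{k\in K}$ is bounded below. Thus, Lemma~\ref{lem:AL}(c) gives $V_k(x^{k+1})\to_K0$ and $\limsup_{k\to_K\infty}f(x^{k+1})\le f(x)$. The first relation shows $h(\bar x)=0$ and $g_i(\bar x)\le0$ for $i\in I_0$. The other functions $g_i$ are constant on $C$ and, hence, nonpositive there. So $\bar x$ is feasible, and as $x$ was arbitrary,
\[
f^*\le f(\bar x)\le\liminf_{k\to_K\infty}f(x^{k+1})\le\limsup_{k\to_K\infty}f(x^{k+1})\le f^*.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:source}
Theorem~\ref{thm:main}(b) contains \cite[Theorem~2.8]{KKMWW}. Indeed, an $\varepsilon_k$-minimizer of $L_k$ is also an $\varepsilon_k$-minimizer of the maximum of $L_k$ and any constant. Hence, each run considered there is a run of Algorithm~\ref{alg} in the setting of Example~\ref{ex:T}(a). With $\theta_k:=\min\{1,\varepsilon_k^{1/4}+1/(k+1)\}$ and $j(k):=k$, Assumption~\ref{ass:par} and \ref{W1} follow from $\varepsilon_k\to0$ and the boundedness of the multiplier estimates.
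\end{remark}

Next, we show that the hypotheses can be met with one inequality constraint per subproblem. The equality constraint can be included in this selection by writing it as $\|h(x)\|_Y\le0$.

\begin{corollary}\label{cor:order}
Let \eqref{P} be convex, $f$ be coercive on $C$, and $T$ be compact, linear, and injective. Let Assumption~\ref{ass:par}(a) and (b) hold, and let $W_k=\{i_k\}$. Then $f(x^k)\to f^*$, and all weak accumulation points of the bounded sequence $\{x^k\}$ are global minimizers, in each of the following situations.
\begin{enumerate}
\item The set $I$ is finite, and every index occurs infinitely often in $\{i_k\}$. The iterations are split into consecutive sweeps, each of which ends as soon as it has used every index. In the $s$-th iteration of the $n$-th sweep, $\theta_k=1/(ns^2)$ and $\varepsilon_k\le\theta_k^3$.
\item The set $I$ is finite, and, for some $b$, any $b$ consecutive indices $i_k$ exhaust $I$. The tolerances form an arbitrary null sequence, and $\theta_k$ is chosen as in Remark~\ref{rem:source}.
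\item The indices $i_k$ are drawn independently from a Borel probability measure on $I$ with full support, $\theta_k\log k\to0$, $\sum_k\theta_k=\infty$, and $\varepsilon_k/\theta_k^2\to0$. Here, the conclusion holds almost surely.
\end{enumerate}
\end{corollary}
\begin{proof}
In view of Example~\ref{ex:T}(b), we only have to verify Assumption~\ref{ass:par}(c) and \ref{W1} or \ref{W2}. In (a), the step sizes of the $n$-th sweep add up to a number in $[1/n,2/n]$. This gives Assumption~\ref{ass:par}(c), and \ref{W1} holds if $j(k)$ is the first iteration of the previous sweep. In (b), take $j(k):=k-b+1$.

In (c), it suffices to treat finite families $U_1,\dots,U_\nu$ taken from a countable base, and there are countably many of these. Call a block of $\nu$ consecutive iterations good if its $s$-th index lies in $U_s$ for $s=1,\dots,\nu$. This event has some probability $q>0$. Let $n_k:=\lceil(2/q)\log k\rceil$. The probability that none of the $n_k$ disjoint blocks immediately before iteration $k$ is good is at most $(1-q)^{n_k}\le k^{-2}$. By the Borel--Cantelli lemma, almost surely one of them is good for all large $k$. Let $j(k)$ be its first iteration, and put $b:=\nu-1$. For large $k$, we have $j(k)\ge k/2$ and
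\[
\sum_{l=j(k)}^k\theta_l\le(\nu n_k+1)\sup_{l\ge k/2}\theta_l\to0.\qedhere
\]
\end{proof}

In (a), the order need not be known in advance and may depend on the iterates. The following counterpart of \cite[Corollary~2.9]{KKMWW} does not need continuity of $f$.

\begin{corollary}\label{cor:strong}
In the situation of Theorem~\ref{thm:main}(a), let \eqref{P} have a unique global minimizer $\bar x$. Then $x^k\weakly\bar x$. Suppose, in addition, that there is a nondecreasing function $\varphi\colon[0,\infty)\to[0,\infty)$ which is positive on $(0,\infty)$ and satisfies
\begin{equation}\label{eq:uc}
f\bigl(\tfrac12(x+x')\bigr)+\varphi(\|x-x'\|_X)\le\tfrac12f(x)+\tfrac12f(x')\qquad\forall x,x'\in\dom f.
\end{equation}
Then $x^k\to\bar x$ strongly.
\end{corollary}
\begin{proof}
The bounded sequence $\{x^k\}$ has only one weak accumulation point, so $x^k\weakly\bar x$. Hence, $\liminf_kf(\frac12(x^k+\bar x))\ge f(\bar x)$. Together with $f(x^k)\to f(\bar x)$ and \eqref{eq:uc}, this yields $\varphi(\|x^k-\bar x\|_X)\to0$.
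\end{proof}

Convexity can be dispensed with if one is willing to optimize over probability measures. Let $X$ be separable, $C$ be bounded, and $I$ be finite, and let the equality constraint be written as an inequality. With the weak topology, $C$ is compact and metrizable. The set $\mathcal P$ of Borel probability measures on $C$ is compact in the narrow topology, and we consider the classical relaxation
\begin{equation}\label{eq:relaxed}
\min_{\pi\in\mathcal P}\ \int f\,\mathrm d\pi\quad\text{s.t.}\quad\int\max(0,g_i)\,\mathrm d\pi\le0\quad\forall i\in I.
\end{equation}
Let $\{\psi_n\}$ be dense in the unit ball of the space of continuous functions on $C$. Then $\pi\mapsto(2^{-n}\int\psi_n\,\mathrm d\pi)_n$ is an affine homeomorphism from $\mathcal P$ onto a compact convex subset of $\ell^2$. We identify $\mathcal P$ with this set and extend the functions in \eqref{eq:relaxed} by $\infty$.

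\begin{corollary}\label{cor:mixed}
In this possibly nonconvex setting, let Algorithm~\ref{alg} be applied to \eqref{eq:relaxed}, with $T$, working sets, and parameters as in Corollary~\ref{cor:order}(a). Then its iterates $\pi^k$ satisfy $\int f\,\mathrm d\pi^k\to f^*$ and $\pi^k(U)\to1$ for every weakly open set $U$ which contains all global minimizers of \eqref{P}.
\end{corollary}
\begin{proof}
The functions in \eqref{eq:relaxed} are convex. They are lower semicontinuous because their integrands are lower semicontinuous and bounded below on $C$. A measure is feasible if and only if it is concentrated on $\F$. Thus, the optimal value is $f^*$, and the minimizers are the measures concentrated on the solution set of \eqref{P}. By Corollary~\ref{cor:order}, the values converge, and every subsequence of $\{\pi^k\}$ has a further subsequence which converges narrowly to such a measure $\pi$. Along it, $\liminf_k\pi^k(U)\ge\pi(U)=1$ by the portmanteau theorem.
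\end{proof}

\subsection{Sharpness of the assumptions}

For finite $I$, condition \ref{W1} cannot be weakened, not even for linear programs in one variable.

\begin{proposition}\label{prop:necessary}
Let $I$ be finite, and let sequences $\{W_k\}$ and $\{\theta_k\}$ with $\theta_k\to0$ and $\sum_k\theta_k=\infty$ be given which violate \ref{W1}. Then there is a linear program \eqref{P} with $X=H=\R$ and $C=[0,1]$ such that every run of Algorithm~\ref{alg} with these sequences and $T=\mathrm{id}$ which satisfies Assumption~\ref{ass:par} has an infeasible accumulation point.
\end{proposition}
\begin{proof}
First, we find $i_0\in I$, $s>0$, and indices $j_n\le k_n$ with $j_n\to\infty$ such that
\begin{equation}\label{eq:absent}
i_0\notin W_{j_n}\cup\dots\cup W_{k_n}\qquad\text{and}\qquad s_n:=\sum_{l=j_n}^{k_n}\theta_l\ge s.
\end{equation}
This is clear if some index is used only finitely often. Otherwise, for large $k$, let $j(k)$ be the largest $j$ with $W_j\cup\dots\cup W_k=I$. Then $j(k)\to\infty$, and some index is missing from $W_{j(k)+1}\cup\dots\cup W_k$. As \ref{W1} fails and $\theta_{j(k)}\to0$, the sums $\sum_{l=j(k)+1}^k\theta_l$ do not tend to zero. Since $I$ is finite, \eqref{eq:absent} holds along a subsequence.

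Now, let $f(x):=-x$, $g_{i_0}(x):=x$, $g_i:=0$ for $i\ne i_0$, and $h:=0$. The only feasible point is $0$. Suppose that $x^k\to0$. Then $z^k\to0$ and, due to $\sum_k\theta_k=\infty$, $y^k\to0$. Lemma~\ref{lem:valid} gives $\Phi_k\le\frac12|y^k|^2+\varepsilon_k$ for large $k$. Together with \eqref{eq:fPhi}, this shows $\Phi_k\to0$. Note that neither estimate uses \ref{W1}.

Let $j_n\le l<k_n$ with $n$ large, so that $L_l=L_{l+1}=f$. We test subproblem $l+1$ with $x:=z^l+\theta_l\in C$. We have
\begin{align*}
L_{l+1}(x)&=L_l(x^{l+1})-\theta_l\le M_l(x^{l+1})-\theta_l,\\
\ell_{l+1}(x)&\le M_l(x^{l+1})+\theta_l(y^l-z^l)-\theta_l,\\
\tfrac12|x-y^{l+1}|^2&=\tfrac12|(1-\theta_l)(z^l-y^l)+\theta_l|^2\le\tfrac12|z^l-y^l|^2+\theta_l|z^l-y^l|+\tfrac12\theta_l^2 .
\end{align*}
Consequently, $\Phi_{l+1}\le\Phi_l-(1-o(1))\theta_l+\varepsilon_{l+1}$. Summation over $l$ and $\varepsilon_l/\theta_l\to0$ yield $\Phi_{k_n}-\Phi_{j_n}\le-(1-o(1))s_n+\theta_{k_n}\le-s/2$ for large $n$. This contradicts $\Phi_k\to0$. Hence, $\{x^k\}\subset[0,1]$ has a nonzero accumulation point.
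\end{proof}

In a Hilbert space, it is tempting to use the ordinary proximal term, i.e., $T=\mathrm{id}$. The next example shows that Theorem~\ref{thm:main}(a) is then false.

\begin{example}\label{ex:compact}
Let $X=H:=\R\times\ell^2$, $T:=\mathrm{id}$, $h:=0$, and $I:=\{1,2,\dots\}$ with the discrete metric. We denote the unit vectors of $\ell^2$ by $\mathbf e_n$ and put
\[
C:=\Bigl\{(s,u)\,\Big|\,0\le s\le1,\ u\ge0,\ \sum\nolimits_nu_n\le4\Bigr\},\qquad f(s,u):=s-\sum\nolimits_n4^{-n}u_n .
\]
Let $g_n(s,u)$ be $0$ if $u_1+\dots+u_n\le s$ and $\infty$ otherwise, and put $C_n:=C\cap\dom g_n$. This problem is convex, and $C$ is bounded. On $\F$, we have $f(s,u)\ge\frac34s$, so the origin is the only minimizer. On $C_n$, we have $f(s,u)\ge\frac34s-4^{-n}$, and the only minimizer of $f$ is $p^n:=(0,4\mathbf e_{n+1})$.

We use $y^0:=0$, $\ell_0:=-1$, $\theta_k:=1/(k+1)$, $\varepsilon_k:=0$, zero multiplier estimates, and $W_k:=\{1,\dots,n_k\}$ with a nondecreasing sequence $n_k\to\infty$. Then \ref{W2} holds with $b=0$, and so do all other hypotheses of Theorem~\ref{thm:main}(a) except for Assumption~\ref{ass:T}(a). On $C$, we have $-1\le L_k\le L_{k+1}$. Estimate \eqref{eq:minorant} does not rely on Assumption~\ref{ass:T}(a), and it shows by induction that $M_k=L_k$ on $C$. Thus, $x^{k+1}=P_{n_k}(y^k)$, where $P_n$ is the proximal mapping of $f$ restricted to $C_n$.

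If $n_k=n$ were kept fixed from some iteration on, then $y^k\weakly p^n$ would follow from the Krasnosel'ski\u{\i}--Mann theorem \cite[Corollary~5.17]{BC}: relaxed iterates of a firmly nonexpansive mapping with a fixed point converge weakly to a fixed point if $\sum_k\theta_k(2-\theta_k)=\infty$. The convergence would be strong, since $y^k\in C$ and $\|u\|_2\le4$ on $C$. Hence, starting with $n_0:=1$, we can keep $n_k=n$ until $|y^k-p^n|\le\frac1{12}$ and then switch to $n_k=n+1$.

The point $(s,u):=P_{n+1}(p^n)$ minimizes $f+\frac12|\cdot-p^n|^2$ over $C_{n+1}$. This function is at most $6$ at $(1,\mathbf e_{n+1})$. At $(s,u)$, it is at least $s-1+\frac12s^2+\frac12(4-s)^2\ge7-3s$, because $u_{n+1}\le s\le1$. Thus, $s\ge\frac13$. As $P_{n+1}$ is nonexpansive, the first component of $x^{k+1}$ is at least $\frac14$ at every switch. So $\{x^k\}$ has a weak accumulation point which is not a minimizer.
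\end{example}

\section{Application to the Poisson denoising model}\label{sec:Poisson}

Let $\Omega:=(0,1)^2$, and let $Z$ be the counting measure of finitely many observations in $\Omega$. For a box $B\subset\Omega$ with area $|B|>0$, put $Z_B:=Z(B)/|B|$, and let $u_B$ be the mean of $u\in L^2(\Omega)$ over $B$. The model from \cite{FMM,KKMWW} is
\begin{equation}\label{eq:VPD}
\min_{u\in L^2(\Omega)}\ f(u)\quad\text{s.t.}\quad g_B(u):=\eta(Z_B,u_B)-r(|B|)\le0\quad\forall B\in\mathcal B,
\end{equation}
where $r$ is a positive function. The Kullback--Leibler divergence $\eta(a,b)$ equals $b-a+a\ln(a/b)$ for $a,b>0$, $b$ for $a=0\le b$, and $\infty$ otherwise. It is convex and lower semicontinuous. We choose $H:=L^2(\Omega)$ and let $T$ be the integral image,
\[
(Tu)(\omega):=\int_{(0,\omega_1)\times(0,\omega_2)}u(\omega')\,\mathrm d\omega' .
\]
This is a Hilbert--Schmidt operator, and it is injective because $\partial_1\partial_2Tu=u$.

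Two choices of $\mathcal B$ are covered. The first is any finite family of boxes. The second is the family of \emph{all} open axis-parallel boxes in $\Omega$ with no observation on their boundary, metrized by the corner coordinates; here, we require $r$ to be continuous. For the latter family, $B_n\to B$ and $u^n\weakly u$ imply $Z_{B_n}\to Z_B$ and $u^n_{B_n}\to u_B$, which gives \eqref{eq:lsc}. The uniform distribution of the corners has full support.

\begin{corollary}
Let $\mathcal B$ be one of these families, and let \eqref{eq:VPD} have a feasible point in $\dom f$. Let Algorithm~\ref{alg} use one box per subproblem, with boxes and parameters chosen as in Corollary~\ref{cor:order}. Then the following assertions hold, almost surely in the case of random sampling.
\begin{enumerate}
\item Let $C:=L^2(\Omega)$ and $f(u):=\int_{\R^2}(1+\|\zeta\|_2^2)^\vartheta|(\mathfrak Fu)(\zeta)|^2\,\mathrm d\zeta$, where $\vartheta\ge0$ and $\mathfrak Fu$ is the Fourier transform of the zero extension of $u$. Then the iterates converge in $L^2(\Omega)$ to the unique solution of \eqref{eq:VPD}.
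\item Let $\Omega\in\mathcal B$, $C:=\{u\,|\,g_\Omega(u)\le0\}$, and let $f$ be the total variation. Then the iterates are bounded in $L^2(\Omega)$, their total variation converges to the optimal value, and all their weak accumulation points solve \eqref{eq:VPD}.
\end{enumerate}
\end{corollary}
\begin{proof}
Both objective functions are convex and lower semicontinuous on $L^2(\Omega)$. In (a), Plancherel's theorem gives $f(u)\ge c_0\|u\|_{L^2}^2$ for some $c_0>0$. Hence, $f$ is coercive, and the parallelogram identity yields \eqref{eq:uc} with $\varphi(t):=c_0t^2/4$. The claim follows from Corollaries~\ref{cor:order} and~\ref{cor:strong}. In (b), the means $u_\Omega$ are bounded on $C$. By the Poincar\'e--Sobolev inequality in two dimensions \cite{AFP}, $\|u-u_\Omega\|_{L^2}$ is bounded by a multiple of $f(u)$. Thus, $f$ is coercive on $C$, and Corollary~\ref{cor:order} applies.
\end{proof}

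\section{Concluding remarks}\label{sec:conclusions}

We have extended the convergence theorem from \cite{KKMWW} to an augmented Lagrangian method whose subproblems see only part of the constraints. For coercive convex problems in separable reflexive spaces, one constraint per subproblem is enough, without multipliers or strict convexity. For finitely many constraints and the parameters of Assumption~\ref{ass:par}, condition \ref{W1} describes exactly when convergence is guaranteed.

Our results are asymptotic. We have neither derived rates nor tested the method numerically, and the theory does not cover the fixed number of stochastic gradient steps used in the experiments of \cite{KKMWW}. The relaxation in Corollary~\ref{cor:mixed} is mainly of theoretical interest, since its subproblems are posed over measures. We do not know whether, for $T\ne0$, the boundedness of the whole sequence can be replaced by the existence of a weakly convergent subsequence.

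\end{document}
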